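# Learning a Macro Table from a Single Query

Claude

*Autonomous unpublished manuscript*

**Abstract**

A macro table can be learned by asking a teacher to solve one problem for each of its cells. This paper asks how many of those solutions are really needed. For totally decomposable domains without dead ends, whose $n$ features take $O(\log n)$ values each, the answer is one, even when the operators are irreversible. An algorithm called "Funneling" computes a single problem in polynomial time. Any solution of that problem completes a table that solves every solvable problem, and each macro exceeds that solution in length by only a polynomial amount. The query cannot be omitted unless P = NP. If one-way functions exist, it cannot be replaced by polynomially many random examples, even optimally solved ones. Under the same assumption, serially decomposable domains can require $\Omega(n)$ solved problems. Thus two kinds of decomposability that are equally good for the existence of a macro table differ sharply in what they require of a teacher.

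## 1 Introduction

A speedup learner has two sources of information: the domain specification and the solutions of a teacher. [Tadepalli, 1991] shows that Serial Parsing learns a macro table from random examples when the teacher itself uses such a table. That paper also observes that any teacher will do if the learner may pose one problem for each cell. It argues that examples save the learner an expensive search, and contrasts this with the static analysis of [Etzioni, 1990], which uses no examples.

This leaves a quantitative question. How much of a macro table is beyond the reach of static analysis? For permutation puzzles, group-theoretic algorithms need no teacher, although their macros can be exponentially long. But macro tables exist under the weaker assumption that the domain has no dead ends [Korf, 1985]. Operators may then destroy information, and finding even one solution can be NP-hard. One might expect every cell to hide its own hard search problem.

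We show that, in a totally decomposable domain with small features, all the difficulty can be concentrated in one problem. The learner can find this problem by itself and can reduce every other solvable problem to it. The proof has two main steps, each solving a problem of independent interest:

- It computes a permutation group hidden in the irreversible domain. The standard construction of this group enumerates exponentially many objects.
- It writes the elements of any permutation group with orbits of logarithmic size as words of polynomial length, in polynomial time.

Section 2 gives the definitions. Section 3 extracts the group, and Section 4 describes Funneling. Section 5 proves the lower bounds. Section 6 relates the results to earlier work, and Section 7 concludes.

## 2 Macro Tables and Queries

A *domain* has a state set $V_1\times\cdots\times V_n$, a goal state $g$, and $k$ operators. Each operator is a total function on states, given by a procedure whose calls count as single steps. A *word* is a sequence of operators, and $e$ is the empty word. We write $s\cdot w$ for the result of applying $w$ to $s$. All maps are composed from left to right.

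A state $s$ is *solvable* if $s\cdot w=g$ for some $w$. The domain has *no dead ends* if applying an operator to a solvable state always gives a solvable state. It is *reversible* if every operator is a bijection.

The domain is *serially decomposable* if the new value of feature $i$ under each operator is determined by the old values of features $1,\ldots,i$. It is *totally decomposable* if the old value of feature $i$ suffices. Our algorithm handles an intermediate case.

**Definition 1** *A domain is $q$-local if it comes with sets $A_i$, where $i\in A_i\subseteq\{1,\ldots,i\}$, such that (a) under each operator, the new values of the features in $A_i$ are determined by their old values, and (b) the set $X_i=\prod_{t\in A_i}V_t$ has at most $q$ elements.*

A totally decomposable domain with at most $q$ values per feature is $q$-local, with $A_i=\{i\}$. For instance, Rubik's Cube of any side length is 24-local. We write $s[i]\in X_i$ for the restriction of $s$ to $A_i$. Each operator acts on $X_i$, and this action can be tabulated with $q$ calls. We treat the sets $X_i$ as disjoint and assume $q\ge2$.

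The *cell* $(j,i)$ consists of the states in which features $1,\ldots,i-1$ have their goal values and feature $i$ has value $j$. A *complete macro table* has a word $M_{j,i}$ for each cell containing a solvable state. This word takes the solvable states of the cell to states in which features $1,\ldots,i$ have their goal values. If there are no dead ends, such a table solves every solvable problem with $n$ lookups.

In a *query*, the learner names a state and the teacher returns a solution if one exists. We assume nothing about how the teacher chooses it.

We use three published facts about permutation groups. To avoid a clash of terms, we call a group *soluble* if its derived series reaches the identity.

- **(F1)** Given generators, one can test membership in polynomial time. In the same time one can find an element that carries a given tuple of points to another, or decide that none exists [Sims, 1970, Furst *et al.*, 1980, Seress, 2003].
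- **(F2)** In a permutation group on at most $q$ points, with any generating set, every element is a product of at most $D=\exp(O(\sqrt{q\log q}))$ generators and their inverses [Babai and Seress, 1992].
- **(F3)** Every soluble permutation group on at most $q$ points has derived length at most $d=O(\log q)$ [Dixon, 1968].

## 3 Group Extraction

The first step is to destroy all the information that can be destroyed. Call a subset of $X_i$ *rigid* if every word is one-to-one on it. The image of a rigid set under any word is rigid.

**Lemma 2** *In time polynomial in $n$, $k$ and $q$, one can find a word $u$ of length at most $nq^3$ such that every set $I_i=X_i\cdot u$ is rigid. If the domain is reversible, then $u=e$.*

**Proof:** We use greedy pair merging [Natarajan, 1986, Eppstein, 1990]. Start with $u=e$. While some word merges two elements of some $X_i\cdot u$, append a shortest such word to $u$. Breadth-first search on pairs finds this word, and its length is less than $q^2$. Each step decreases $\sum_i|X_i\cdot u|$, so there are fewer than $nq$ steps.

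In a reversible domain, each operator maps $X_i$ onto itself, so no merging is possible. •

Let $I$ be the union of the sets $I_i$. For any word $w$, the word $wu$ maps $I_i$ into itself and is one-to-one there. It therefore induces a permutation $\pi(w)$ of $I$. Since $\pi(w)\pi(w')=\pi(wuw')$, the set
$$H=\{\pi(w): w\text{ is a word}\}$$
is a subgroup of $\prod_i \mathrm{Sym}(I_i)$.

The permutations $\pi(o)$ of single operators need not generate $H$. For example, take one feature with values $0,1,2,3$. Let operator $a$ add 1 modulo 4, and let operator $r$ round down to an even number. We may take $u=r$ and $I=\{0,2\}$. Both $\pi(a)$ and $\pi(r)$ are the identity, but $\pi(aa)$ exchanges 0 and 2.

The effect of an operator thus depends on where the sets $I_i$ have been moved. There can be exponentially many joint positions $(I_1\cdot w,\ldots,I_n\cdot w)$. We avoid listing them by working in a larger group, which has one factor for each position of each *individual* set.

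**Lemma 3** *In time polynomial in $n$, $k$ and $2^q$, one can find a set $W$ of words such that $\pi(W)$ generates $H$. The number of words and their lengths are at most $n2^{O(q)}$.*

**Proof:** Let $\mathcal J_i=\{I_i\cdot w : w\text{ is a word}\}$. This family has at most $2^q$ members and can be listed by breadth-first search. Each $J\in\mathcal J_i$ is rigid and has $|I_i|$ elements. Hence, for every word $w$, the map
$$[w]_J:J\to I_i,\qquad x\mapsto x\cdot wu,$$
is a bijection. Define
$$G=\prod_i\prod_{J\in\mathcal J_i}\mathrm{Sym}(I_i),$$
and let $\Phi(w)\in G$ have coordinates $\Phi(w)_J=[e]_J^{-1}[w]_J$. The group $G$ is a permutation group on at most $nq2^q$ points.

For an operator $o$, define $T_o:G\to G$ by $T_o(\gamma)_J=\gamma_{J\cdot o}$. This map only copies coordinates, so it is a homomorphism. Writing $o|_J$ for the restriction of $o$ to $J$, we have
$$[ow]_J=(o|_J)[w]_{J\cdot o},\qquad [o]_J=(o|_J)[e]_{J\cdot o}.$$
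Eliminating $o|_J$ gives $[ow]_J=[o]_J\,\Phi(w)_{J\cdot o}$, and therefore
$$\Phi(ow)=\Phi(o)\,T_o(\Phi(w)).\tag{1}$$

Start with $W=\{e\}$, and let $\Gamma$ be the group generated by $\Phi(W)$. While there are an operator $o$ and a word $w\in W$ with $\Phi(ow)\notin\Gamma$, add $ow$ to $W$ and update $\Gamma$. Each addition at least doubles $|\Gamma|$, so there are at most $\log_2|G|=n2^{O(q)}$ additions. This bounds the number and lengths of the words, and (F1) bounds the time.

At termination, $\Phi(o)\in\Gamma$ for every $o$, because $e\in W$. For $w\in W$, equation (1) then gives
$$T_o(\Phi(w))=\Phi(o)^{-1}\Phi(ow)\in\Gamma.$$
Since $T_o$ is a homomorphism, $T_o(\Gamma)\subseteq\Gamma$. By (1) and induction on length, $\Phi(w)\in\Gamma$ for *every* word $w$.

Finally, project $G$ onto the coordinates $J=I_1,\ldots,I_n$. This sends $\Phi(w)$ to $\pi(e)^{-1}\pi(w)$. Since $e\in W$, every $\pi(w)$ lies in the group generated by $\pi(W)$. •

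## 4 Funneling

To turn elements of $H$ into macros, we need short words for them. Stabilizing one feature after another multiplies the word length at every feature. The next lemma prevents this accumulation by constructing generators for each stage directly from the original ones.

**Lemma 4** *Let $H\le\prod_{i=1}^n\mathrm{Sym}(I_i)$, where $|I_i|\le q$, be given by a generating set $\Sigma$. Given $h\in H$, one can write $h$ as a product of at most $n^52^{O(q)}$ elements of $\Sigma$, in time polynomial in $n$, $|\Sigma|$ and $2^q$.*

**Proof:** Put $L=\lceil n\log_2 q!\rceil$ and $E=\mathrm{lcm}(1,\ldots,q)=2^{O(q)}$. Every element has order dividing $E$. We may therefore use inverses and remove them at the end, multiplying the length by at most $E$.

A chain of subgroups of $H$ has at most $L$ proper inclusions. Using (F1), we prune every generating set to at most $L$ elements. Say that a subgroup has *cost* $\ell$ if we hold generators for it as words of length at most $\ell$. To *reduce* an element $h$ into a subgroup $N$ is to find a word $x$ with $hx^{-1}\in N$. Let $K_i$ be the normal subgroup of $H$ that fixes $I_i$ pointwise.

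We first describe three operations.

*(i) Commutators.* If $N_1$ and $N_2$ are normal in $H$ and have cost $\ell$, we can obtain $[N_1,N_2]$ at cost $4\ell+2L$.

Indeed, $[N_1,N_2]$ is the normal closure in $H$ of the commutators of the two generating sets. Start with these commutators. While a conjugate of a current generator by an element of $\Sigma$ lies outside the current subgroup, add it. There are at most $L$ additions, each increasing the maximum length by at most 2. In particular, this operation multiplies $\ell+L$ by at most 4.

*(ii) Abelian quotients.* If $N$ is normal in $H$ and has cost $\ell$, we can reduce any $h\in N$ into $N'=[N,N]$ by a word of length at most $LE\ell$.

Let $a_1,\ldots,a_p$ be the generators of $N$, and put $N_t=\langle N',a_1,\ldots,a_t\rangle$. The quotient $N_t/N_{t-1}$ is generated by $a_t$. For $t=p,\ldots,1$, try all $b<E$ until $ha_t^{-b}\in N_{t-1}$, and continue with that element.

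*(iii) One feature.* There is a bound $c=2^{O(q)}$ with the following property. If $N$ has cost $\ell$, we can obtain $N\cap K_i$ at cost $c\ell$, and reduce any element of $N$ into it by a word of length at most $c\ell$.

Label the points of $I_i$ by distinct strings of $b=\lceil\log_2q\rceil$ bits. Let $Y_t$ be the set of points whose $t$-th bit is 1. Passing successively to the setwise stabilizers of $Y_1,\ldots,Y_b$ leads from $N$ to $N\cap K_i$. At each step, the orbit of $Y_t$ has at most $2^q$ members. By (F2), breadth-first search of this orbit gives coset representatives of length at most $D$ in the current generators. Schreier's lemma gives generators for the stabilizer of length at most $2D+1$ in the current generators. Both claims follow with $c=(2D+1)^b=2^{O(q)}$.

Next we claim that, for every $N\le H$, the $d$-th derived subgroup $N^{(d)}$ is the largest perfect subgroup of $N$. The last term $P$ of the derived series is that subgroup, so it suffices to show $N^{(d)}\le P$.

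Choose $B\le N$ minimal subject to $BP=N$. By minimality, $B\cap P$ lies in every maximal subgroup of $B$. It thus lies in the Frattini subgroup of $B$, which is nilpotent. Since $B/(B\cap P)\cong N/P$ is soluble, so is $B$. Applying (F3) to each $I_i$ gives $B^{(d)}=1$. Hence $N^{(d)}\le P$, as claimed.

For $0\le t\le n$, let $Q_t=K_1\cap\cdots\cap K_t$, with $Q_0=H$, and let $P_t=Q_t^{(d)}$. These groups are normal in $H$, and $P_n=1$. The claim implies
$$P_t\le N\le Q_t\quad\Longrightarrow\quad N^{(d)}=P_t.\tag{2}$$

We now obtain each $P_t$ cheaply. By (iii), every $K_i$ has cost $c$. Form an iterated commutator $C_t$ of $K_1,\ldots,K_t$ along a balanced binary tree, and let $C_0=H$. Normality gives $C_t\le Q_t$. Also $P_t\le C_t$, since $P_t$ is perfect and lies in each of $K_1,\ldots,K_t$. By (2), $P_t=C_t^{(d)}$. Thus (i) gives $P_t$ at cost
$$4^{\lceil\log_2n\rceil+d}(c+L)=n^32^{O(q)}.$$

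Put $R_0=H$, and $R_t=P_{t-1}\cap K_t$ for $t\ge1$. Then $P_t\le R_t\le Q_t$, so $R_t^{(d)}=P_t$. We have a chain of normal subgroups
$$H=R_0\ge R_0'\ge\cdots\ge P_0\ge R_1\ge R_1'\ge\cdots\ge P_1\ge\cdots\ge P_n=1.$$
For $t\ge1$, obtain $R_t$ by applying (iii) to the generators just constructed for $P_{t-1}$. Obtain the derived subgroups by (i). Every group in the chain then has cost $n^32^{O(q)}$.

Reduce $h$ down the chain, using (ii) at most $(n+1)d$ times and (iii) at most $n$ times. The resulting words, in reverse order, multiply to $h$. Their total length is $n^52^{O(q)}$, and every step runs within the stated time. •

Funneling is shown in Table 1. It sends problems to the state $z=g\cdot u$, and relies on the teacher only for the way from $z$ to $g$.

```
Input: a q-local domain with goal g
Compute u (Lemma 2) and W (Lemma 3)
z := g·u
For each cell (j,i) do
    Let s be any state in the cell
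    If some h in H carries (s·u)[t] to z[t] for all t ≤ i Then
        Write h as π(w_1)...π(w_p), with each w in W (Lemma 4)
        α(j,i) := u w_1 u w_2 u ... w_p u
Ask the teacher for a solution β of z
Output the macros M(j,i) := α(j,i) β
```

Table 1: The Funneling algorithm.

In the example of Section 3, let the goal be 3. Then $z=2$, and the teacher might answer $\beta=a$. The value 1 is solved by the macro $r\,aar\,a$.

**Theorem 5** *In a $q$-local domain without dead ends, Funneling computes $z$ and the words $\alpha_{j,i}$ without the teacher, in time polynomial in $n$, $k$ and $2^q$. Moreover:*

*(a) The state $z$ is solvable, and for every solution $\beta$ of $z$, the words $\alpha_{j,i}\beta$ form a complete macro table.*

*(b) Each $\alpha_{j,i}$ has length at most $n^62^{O(q)}$. For any solvable $s$, a word taking $s$ to $z$ can be computed within the same bounds on length and time.*

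*(c) If the domain is reversible, then $z=g$ and no query is needed.*

**Proof:** The state $z$ is reachable from $g$, so it is solvable.

Let $s$ be solvable. Then $s\cdot u$ is solvable too, say by $w$, and $s\cdot uwu=z$. Hence $\pi(w)$ carries $(s\cdot u)[t]$ to $z[t]$ for every $t$.

All states $s$ in the cell $(j,i)$ have the same restrictions $s[1],\ldots,s[i]$. If the cell contains a solvable state, the element $h$ sought in Table 1 therefore exists, and (F1) finds one. For every $s$ in the cell and every $t\le i$, we then have $(s\cdot\alpha_{j,i})[t]=z[t]$. By locality,
$$(s\cdot\alpha_{j,i}\beta)[t]=(z\cdot\beta)[t]=g[t].$$
This proves (a).

By Lemma 4, $h$ has $n^52^{O(q)}$ factors. By Lemmas 2 and 3, each contributes $n2^{O(q)}$ operators. The same construction, applied to all $n$ restrictions of a given solvable state, takes that state to $z$. This proves (b), and the time bound follows from the three lemmas. Part (c) follows from $u=e$. •

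For $q=O(\log n)$, Funneling is thus an exact, deterministic, polynomial-time learner that is independent of the problem distribution. Part (b) also shows that its query is nearly the hardest problem in the domain. No solvable problem needs more than polynomially many moves beyond those needed by $z$.

The exponential dependence on $q$ cannot be removed from the length bound. Take counters modulo $2,3,\ldots,q$, with one operator that increments them all. This domain is reversible, and its solvable states form a cycle of length $\mathrm{lcm}(1,\ldots,q)=2^{\Omega(q)}$. A table solves each of them with fewer than $q$ macros, so some macro has length $2^{\Omega(q)}$.

Deciding *whether* a problem is solvable needs neither a teacher nor small features. For general totally decomposable domains, this is PSPACE-complete even with three values per feature [Bulatov *et al.*, 2016, Corollary 2.4 and its proof]. The absence of dead ends removes this difficulty.

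**Theorem 6** *In totally decomposable domains without dead ends, with at most $q$ values per feature, solvability can be decided in time polynomial in $n$, $k$ and $q$.*

**Proof:** Let $\sim_i$ be the smallest equivalence relation on $V_i$ such that, for every operator $o$,
$$x\sim_i y\iff x\cdot o\sim_i y\cdot o.\tag{3}$$
It is computed by starting from equality and merging classes whenever (3) requires it. Every operator permutes the classes. By (F1), we can test whether some word takes the vector of classes of $s$ to that of $g$. Every solvable $s$ passes this test.

For the converse, write $x\equiv_i y$ if exchanging $x$ and $y$ in feature $i$ never changes the solvability of a state. This is an equivalence relation, and we show that it satisfies (3).

Since there are no dead ends, $s$ is solvable exactly when $s\cdot w$ is. By total decomposability, it follows that
$$x\cdot w\equiv_i y\cdot w\quad\Longrightarrow\quad x\equiv_i y.\tag{4}$$
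Choose $p\ge1$ such that $o^{2p}=o^p$ on $V_i$. The word $o^p$ merges any $x$ with $x\cdot o^p$, so $x\equiv_i x\cdot o^p$ by (4). If $x\equiv_i y$, we therefore have $x\cdot o^p\equiv_i y\cdot o^p$. Applying (4) with $w=o^{p-1}$ gives $x\cdot o\equiv_i y\cdot o$.

Thus $\sim_i$ is contained in $\equiv_i$. If $s$ passes the test, some state $s\cdot w$ is $\equiv_i$-equivalent to $g$ in each feature $i$. Changing one feature at a time shows that $s\cdot w$ is solvable, and hence so is $s$. •

## 5 Lower Bounds

This section shows that the query is necessary, and that locality cannot be weakened to serial decomposability.

We use the following consequence of the existence of one-way functions. There is a signature scheme with $m$-bit messages, $m$-bit signatures, and deterministic signing and verification, that resists forgery in this sense. No polynomial-time adversary, given the verification key and signatures of messages of its choice, can sign another message except with negligible probability. This follows from [Rompel, 1990] and the standard hashing and derandomization steps [Goldreich, 2004, Chapter 6], taking the security parameter to be a small power of $m$.

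**Theorem 7** *Consider the totally decomposable domains with at most three values per feature in which every state has a solution of length at most $n+1$.*

*(a) Unless P = NP, no deterministic polynomial-time algorithm builds complete macro tables for these domains without a teacher.*

*(b) If one-way functions exist, no polynomial-time learner using only random examples produces, with probability $2/3$, a polynomial-time problem solver with error at most $1/3$ for every such domain, distribution and teacher. This holds even if every example has a shortest solution.*

**Proof:** Let $F(\mu,y)$ be a CNF formula, where $y=(y_1,\ldots,y_p)$ and $F(0,y)$ is satisfiable. Introduce a counter with values $0,1,2$ for each variable of $y$, and a binary flag for each clause. In the goal, every feature is 1. In the state $s_\mu$, all counters are 0, and a flag is 1 exactly when $\mu$ already satisfies its clause.

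There is an operator for each literal over $y$. It increments the counter of its variable, stopping at 2, and sets to 1 the flags of the clauses containing that literal. A further operator, *reset*, maps every state to $s_0$.

The domain is totally decomposable. A reset followed by a satisfying assignment of $F(0,y)$ solves every state in $p+1\le n+1$ moves.

A solution of $s_\mu$ without a reset must name each variable exactly once and must satisfy $F(\mu,y)$. A solution with a reset ends in a reset-free solution of $s_0$. So every solution of $s_\mu$ has length at least $p$, and yields a satisfying assignment of $F(\mu,y)$ or of $F(0,y)$.

For (a), take an arbitrary formula with no variables $\mu$. Run the supposed algorithm for its polynomial time bound, apply the table to $s_0$, and check the result. This decides satisfiability.

For (b), let $F(\mu,y)$ say that $y$ consists of a copy of $\mu$, a valid signature of $\mu$, and the gate values of the verification circuit. The flags of the copying clauses ensure that $s_\mu$ determines $\mu$. Problems are the states $s_\mu$ with $\mu$ uniform. The teacher signs $\mu$ and returns the corresponding $p$ literals, which form a shortest solution.

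A forger can build this domain from the verification key and simulate the examples by requesting signatures. With probability at least $4/9$, the learned solver succeeds on a fresh $s_\mu$. This yields a signature of $\mu$ or of 0. Except with negligible probability, neither message was among those requested, contradicting security. •

These domains are easy to describe a solver for: one macro solves all their problems. Funneling learns such a macro with its one query, while random examples fail to reveal it.

**Theorem 8** *Suppose one-way functions exist. There is a family of reversible, serially decomposable domains with $n$ binary features, in which every state has a solution of length $O(n)$, and a teacher for each domain, with the following property. Any polynomial-time learner that receives fewer than $n/3$ solved problems, chosen or random, and outputs a polynomial-time solver, solves a uniformly random problem with probability at most $1/2+o(1)$. The probability includes a random choice of the domain.*

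**Proof:** Choose a random key pair and let $n=3m$. A state is a triple $(v,\sigma,y)$ of $m$-bit strings, and the goal is zero. There is an operator that flips each bit of $v$ or $\sigma$. A further operator, *fire*, replaces $y$ by $y\oplus v$ if $\sigma$ is a valid signature of $v$, and otherwise does nothing. Every operator is its own inverse, and the domain is serially decomposable with $y$ ordered last.

The teacher sets $v$ to $y$ and $\sigma$ to its signature, fires, and clears $v$ and $\sigma$. This takes at most $4m+1$ moves and uses one signature.

After fewer than $m$ solutions, the signed messages span a proper subspace $U$ of $\mathbb F_2^m$. A fresh problem has $y\in U$ with probability at most $1/2$. If $y\notin U$, any solution must fire at a valid pair $(v,\sigma)$ with $v\notin U$. Replaying the solution then gives a forgery, so success in this case has negligible probability. •

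The bound is tight up to a constant factor. Since all states are solvable, one query for each of the $n$ nontrivial cells fills the table.

Nor is it enough for each feature to depend *directly* on few others. In the last proof, take a layered circuit of fan-in two that outputs $v$ on valid pairs $(v,\sigma)$ and 0 otherwise. Add a feature for each gate, and an operator *tick* that simultaneously recomputes every gate from the preceding layer. Let *fire* add the output layer to $y$. Each feature now depends on at most two others.

In the goal, let the gates hold their values on the zero input. The teacher solves any state as before, flushing the circuit with ticks before firing and again at the end. Let the test problems differ from the goal only in a uniform $y$. Along any solution of such a problem, each layer holds its values on some pair $(v,\sigma)$ that has already occurred. The same forgery argument shows that $m=n^{\Omega(1)}$ solved problems are needed.

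## 6 Discussion and Related Work

The closest learning results are the query method of [Tadepalli, 1991] and the variant in [Tadepalli and Natarajan, 1996] that calls a search program for each missing macro. Both spend one solution per cell. Theorem 5 reduces the total to one for local domains, and Theorem 8 shows that the earlier count has the right order for binary serially decomposable domains. We assume that the decomposition is given. Detecting it is studied in [Chalasani *et al.*, 1991].

Planning with invertible operators through stabilizer chains is well established [Sims, 1970, Furst *et al.*, 1980, Fiat *et al.*, 1989]. Our group $H$ is also classical: it is isomorphic to a maximal subgroup of the minimal ideal of the transition monoid [Howie, 1995]. General methods for computing such groups enumerate an orbit of image sets [Linton *et al.*, 1998], which here can be exponential in $n$. For Clifford semigroups, [Bulatov *et al.*, 2016] reduce membership to a group problem by multiplying the generators by an idempotent. Their argument relies on idempotents being central, and the example in Section 3 shows that this step fails in general. Lemma 3 needs no such assumption. Its closure loop is modeled on equivalence testing for probabilistic automata [Tzeng, 1992], with subgroups in place of vector spaces.

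The closest result to Lemma 4 is the general diameter bound of [Eberhard *et al.*, 2026]. It implies that words of polynomial length exist for each fixed $q$, with an exponent that depends on the composition factors. Operations (i) and (ii) are algorithmic forms of the lemmas in their Section 3, which build on an argument of Milnor, and they also use balanced commutators. By passing through the perfect subgroups $P_t$, Lemma 4 obtains an exponent of $n$ that is independent of $q$, and it finds the words efficiently.

The use of signatures to prove hardness of learning goes back to [Angluin and Kharitonov, 1995]. In a different model, [Joshi *et al.*, 2026] show that learning from correct step-by-step solutions can be cryptographically hard when they come from several teachers.

## 7 Conclusions

For domains with small features and no dead ends, we have determined how many solved problems an efficient learner needs. Local reversible domains need none. Local irreversible domains need one. Binary serially decomposable domains can need linearly many. The upper bounds are unconditional, while the lower bounds rest on the assumptions stated in Section 5.

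Funneling is polynomial only for $q=O(\log n)$, whereas Serial Parsing allows polynomially many values per feature. The counter example of Section 4 shows that a restriction of this kind is necessary if macros of polynomial length are to be written out in full. We have not settled whether one query suffices for polynomial $q$ when macros may be defined in terms of other macros. A version of Lemma 3 that is polynomial in $q$ would give a positive answer.
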